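# Sharp Minimax Message Counts for Sequential Decentralized Estimation under Randomly Observed Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages $K\ge2$ sensors must send to a fusion center (FC) to estimate a bounded scalar parameter in Gaussian noise when the channel gains are observed only locally. The gains are bounded and may vanish, and randomness may be shared. On every channel realization, the mean squared error must be at most $1/I$ and the expected Fisher information consumed at most $(1+\varepsilon)I$. The cost is the expected number of messages on the worst realization. For fixed $K$, as $\varepsilon\to0$ and $\varepsilon I\to\infty$, we find the least cost, with its constant, for both architectures of Yilmaz and Wang. It is asymptotic to $(K-1)/(6\varepsilon)$ if the FC uses only what it has received when it stops, and to $\sqrt{(K-1)/(12\varepsilon)}$ if it may request a final report. The lower bounds allow messages of any length and any use of timing. The first bound is attained by level-triggered sampling of an innovation process. For an FC that does not record arrival times, we also find the least number of bits, asymptotically exactly with a final report and within a factor of two without one.

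## I. Introduction

Transmissions dominate the energy budget of a wireless sensor, so a decentralized estimator should approach centralized accuracy with few of them. Fading makes this harder. The FC does not know how much Fisher information the sensors have collected, and no sensor knows when the network has collected enough.

Yilmaz and Wang [1] formulated this problem and proposed two architectures. In a *singly sequential* scheme, the FC announces the stopping time and collects a final report. In a *doubly sequential* scheme, it estimates from the messages already received. Their level-triggered schemes of both kinds are asymptotically optimal at target information $I$ with slightly more than order $\sqrt I$ bits per sensor. They give sufficient conditions only.

Related estimators were developed for continuous semimartingales in [2] and for vector parameters in [4]. For i.i.d. observations, Fellouris [3] uses arrival times to reach first-order efficiency with a slowly diverging number of one-bit messages. These works do not determine the least communication compatible with a given loss of efficiency. Cai and Wei [5] obtain minimax rates under bit constraints, but for fixed sample sizes and known variance. Shah and Cameron [6] study the sample cost of stopping without feedback when uploads are unrestricted.

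In this paper we determine the least number of messages for both architectures. As in [1], accuracy is required on each channel realization. We also require efficiency on each realization and measure cost on the worst one. Our lower bounds are therefore minimax statements, and they do not concern cost averaged over a fading law. We find that the final report reduces the order of the message count to its square root. We also obtain an asymptotically optimal doubly sequential scheme that sends $(\frac12+o(1))\log_2I$ bits in the whole network without using arrival times.

Several ingredients are known. The constant $1/6$ comes from the tracking of a single Wiener process [7]–[9]. Our treatment of informative silence adapts the rearrangement method of [10], [11]. Deciding when to stop is a distributed counting problem [12], and the order $\sqrt{K/\varepsilon}$ corresponds to the randomized counting rate in [13]. Dependent quantizer offsets appear in [14], and the link between rounding and sums of uniform variables is discussed in [15]. Sharing localization bits among sensors is an idea of [5]. Our contributions are the converses over all schemes, a stopping rule whose error law is the same on every realization, and estimators that meet the constants.

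We write $\|\cdot\|$ for the $L^2$ norm, $z_+=\max(z,0)$, and $f\sim g$ if $f/g\to1$. Section II states the problem and Section III the centralized benchmark. Section IV describes the estimators, Section V gives the main results, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation and Background

Sensor $k$ observes $h_t^k$ and $y_t^k=xh_t^k+w_t^k$ in slot $t$, with independent noises $w_t^k\sim\mathcal N_c(0,\sigma_k^2)$. Following [1], we estimate the real part of the parameter, again denoted $x$, from
$$u_t^k=\frac{2|h_t^k|^2}{\sigma_k^2},\qquad v_t^k=\frac{2\Re((h_t^k)^*y_t^k)}{\sigma_k^2}=xu_t^k+\sqrt{u_t^k}\,z_t^k ,$$
where the $z_t^k$ are i.i.d. $\mathcal N(0,1)$. Let $U_t^k$ and $V_t^k$ be the running sums, and let $S_t^k=V_t^k-xU_t^k$ be the local score. Dropping the superscript denotes the sum over sensors. We assume:

- **(A1)** $|x|\le1$.
- **(A2)** $0\le u_t^k\le1$ for all $k,t$, and $U_t\to\infty$.

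A *realization* is a deterministic array $u$ satisfying (A2). Unlike [1], we impose bounds and allow zero gains. All expectations are taken for a fixed realization.

All parties share a random seed $\omega$ independent of the noise. In each slot, a sensor either stays silent or sends one message of any length, as a function of $\omega$ and its own observations so far. The FC sees all messages and their times. It chooses a stopping time $T$ and an estimate $\tilde x$.

In a doubly sequential scheme, $\tilde x$ depends only on $\omega$ and the messages up to $T$. In a singly sequential scheme, the FC announces $T$, and each sensor may send one more message based on its observations up to $T$. There is no other feedback.

A scheme is *valid* if, for every realization and every $|x|\le1$,
$$\mathsf E[(\tilde x-x)^2]\le\frac1I,\qquad \mathsf E[U_T]\le(1+\varepsilon)I. \tag{1}$$
Its cost is the supremum over $u$ and $x$ of the expected total number of messages up to $T$, including final reports. Let $M_d$ and $M_s$ be the infimal costs of valid doubly and singly sequential schemes.

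To count bits, we give each sensor two binary links, corresponding to the two processes reported in [1]. A scheme is *untimed* if the FC remembers only the concatenated string received on each link. Its action in a slot then depends only on $\omega$, these strings, and the newly arrived bits. The scheme LT-dsDMLE of [1] is untimed. Let $R_d$ and $R_s$ be the infimal worst-case expected numbers of bits of valid untimed schemes.

Throughout,
$$m=K-1,\qquad \Delta=\varepsilon I,\qquad D=\Delta+\pi^2 .$$
Asymptotic statements are uniform in $u$ and $x$ and refer to the regime
$$K\ge2\text{ fixed},\qquad \varepsilon\to0,\qquad \varepsilon I\to\infty. \tag{2}$$

*Remark.* Our converses use only $u_t^k\in\{0,1\}$. They therefore also hold for a known, nondegenerate i.i.d. on–off fading law, if (1) and the cost bound are required conditionally on almost every realization. Indeed, every finite on–off prefix has positive probability. The quantities $\mathsf E[(\tilde x-x)^2\mathbf 1_{\{T\le t\}}]$, $\mathsf E[U_{\min(T,t)}]$ and the expected cost up to slot $t$ depend only on such a prefix. Monotone convergence extends the bounds to all on–off realizations.

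## III. Centralized Benchmark

The centralized maximum likelihood estimator (MLE) $\hat x=V_T/U_T$, stopped when $U_t$ first reaches $I$, meets the accuracy target with $U_T<I+K$. The following consequence of the van Trees argument [16] shows that every valid scheme must resemble it. The estimation error must follow the score, and $U_T$ must concentrate near $I$.

**Lemma 1.** *Give $x$ the prior density $g(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and put $Z=S_T+g'(x)/g(x)$. For a valid scheme of either kind, any realization, and $0<b\le I$,*
$$\mathsf E\big[(I(\tilde x-x)-Z)^2\big]\le D, \tag{3}$$
$$\big\|\min(|U_T-I|,b)\big\|\le\sqrt{(I+b)D}+\pi\sqrt b\le3\sqrt{ID}. \tag{4}$$

*Proof.* See Appendix A.

## IV. Decentralized Estimators

We first describe two common components and then the two estimators. Fix $\gamma\in(0,1/2)$, which will tend to zero after the limit (2). Set
$$\alpha=\varepsilon^{5/4}I=o(\Delta),\qquad q=\varepsilon^2/\sqrt I .$$

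### A. Stopping Rule

Given a spacing $\delta=O(\sqrt\varepsilon\,I)$, let $c=(1+\varepsilon)I-K-m\delta/2$. Draw offsets $\xi_1,\dots,\xi_m$ independently and uniformly from $[0,\delta)$. Choose $\xi_K\in[0,\delta)$ so that $\sum_k\xi_k\equiv c\pmod\delta$.

Let $F_k(a)$ be the largest point of $\xi_k+\delta\mathbb Z$ not exceeding $a$. Sensor $k$ signals a *tick* whenever $U_t^k$ reaches or passes a new positive point of this lattice. By counting ticks, the FC can stop at
$$T=\min\Big\{t:\sum_kF_k(U_t^k)\ge c\Big\}. \tag{5}$$
The total number of ticks up to $T$ lies between $c/\delta$ and $U_T/\delta+K$.

**Lemma 2.** *Let $\tau$ be $c$ plus the sum of $m$ independent uniform variables on $[0,\delta]$. On every realization, $T$ has the law of $\min\{t:U_t\ge\tau\}$. Consequently $\mathsf E[U_T]\le(1+\varepsilon)I$, $|U_T-I|=O(\delta+\Delta)$ almost surely, and*
$$\mathsf E\Big[\frac1{U_T-K\alpha}\Big]\le\frac1I\Big(1-\varepsilon+\frac{m\delta^2}{12I^2}+o(\varepsilon)\Big). \tag{6}$$

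*Proof.* See Appendix B.

### B. Packets and Addresses

Sensor $k$ joins the points $(U_t^k,V_t^k)$ by independent Brownian bridges drawn from the seed, which requires no knowledge of $x$. This gives independent Brownian motions $X^k(a)$ with drift $x$, and $X^k$ is known up to $a=U_t^k$ in slot $t$. Define the local MLE and the *innovation process*
$$\hat x^k(a)=\frac{X^k(a)}a,\qquad B^k(a)=X^k(a)-\int_0^a\hat x^k(r)\,dr .$$
For every $x$, $B^k$ is a standard Brownian motion [17].

Let $n_k(a)=\lfloor\hat x^k(a)/q\rfloor$, $b_k(a)=\lfloor B^k(a)/(Iq)\rfloor$, and $\mu=\lceil\varepsilon^{-3}\ln I\rceil$. The *packet at $a$* consists of $n_k(a)$ and $b_k(a)$ modulo $\mu$. It has $O(\log(1/\varepsilon)+\log\log I)$ bits.

Packets do not give the coarse location of $x$. That is supplied by *addresses*, designed so that it does not matter which sensors turn out to contribute.

**Lemma 3.** *There are a number $\Lambda=(\frac12+o(1))\log_2I+O(\log(1/\varepsilon))$ and, for each $k$, an infinite binary address determined by $n_k(\alpha)$, with the following property. Suppose the FC receives $O(I)$ packets at points of $[\alpha,2I]$ determined by $u$ and $\xi$. Suppose it also receives address prefixes of total length at least $\Lambda$, and the packet at $\alpha$ from each sensor that contributes a prefix. Then it recovers the integers $n_k(a)$ and $b_k(a)$ of all these packets, except with probability $o(I^{-2})$.*

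*Proof.* See Appendix C.

Each estimator below is specified by an ideal estimate $x^\circ$. The FC evaluates it with $qn_k(a)$ and $Iqb_k(a)$ in place of $\hat x^k(a)$ and $B^k(a)$, which changes it by at most $Kq$. The output $\tilde x$ is always clipped to $[-1,1]$. Hence, if $\|x^\circ-x\|^2=O(1/I)$,
$$\mathsf E[(\tilde x-x)^2]\le(\|x^\circ-x\|+Kq)^2+o(I^{-2})=\|x^\circ-x\|^2+o(\varepsilon/I). \tag{7}$$

Let $a_k$ be the point of the last packet from sensor $k$, with $a_k=0$ if there is none. The pooled MLE at these points is
$$\bar x=\frac1A\sum_{k:a_k>0}a_k\hat x^k(a_k),\qquad A=\sum_ka_k .$$

### C. Singly Sequential Estimator

Use (5) with
$$\delta=\min\Big\{\delta_0,\frac I{(1+\gamma)\Lambda}\Big\},\qquad \delta_0=I\sqrt{12(1-\gamma)\varepsilon/m}.$$
Each tick is one bit on the first link. A tick below level $\alpha$ carries a zero, and every later tick carries the next address bit.

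After the stop, sensor $k$ reports $\lfloor U_T^k/\alpha\rfloor$ on the second link. If this is positive, it adds the packets at $\alpha$ and at $a_k=\alpha\lfloor U_T^k/\alpha\rfloor$. The ideal estimate is $x^\circ=\bar x$.

### D. Doubly Sequential Estimator

Use (5) with $\delta=\sqrt{\alpha I}=\varepsilon^{5/8}I$. On the first link, sensor $k$ sends a packet at every tick level $a\ge\alpha$ and at every point $a=i^2\alpha$, $i\ge1$. With the packet at $a$, it extends its transmitted address prefix to length $\lceil(1+\gamma)\Lambda a/I\rceil$. A tick below $\alpha$ is a single zero. The order and lengths of these transmissions are determined by $\xi_k$, so the FC can parse the string and count ticks.

On the second link, the sensor applies level-triggered sampling to $B^k$ with threshold
$$d=\sqrt{6(1-\gamma)\Delta/m}.$$
An error process $e^k$ starts at a seed value $\zeta_k$, drawn independently with density $(d-|z|)_+/d^2$, and follows the increments of $B^k$. Whenever it hits $\pm d$, the sensor sends the sign and resets it to zero. The FC therefore knows
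$$\tilde B^k=d\cdot(\text{sum of signs})-\zeta_k=B^k-e^k$$
at the current information level.

Let $k^*$ be the lowest-numbered sensor that ticks in slot $T$. The ideal estimate is
$$x^\circ=\bar x+\frac1I\sum_{k\ne k^*}\big(\tilde B^k(U_T^k)-B^k(a_k)\big). \tag{8}$$
Sampling $B^k$ instead of $V^k$ avoids spending messages on the drift, and the interpolation removes overshoot.

## V. Performance Analysis

### A. Number of Messages

We need a finite-horizon form of the $1/6$ tracking law that allows random termination and lets the receiver learn from silence.

**Lemma 4.** *Let $(W_j)$ be a random walk adapted to $(\mathcal F_j)$ whose $j$-th step is $\mathcal N(0,1)$ and independent of $\mathcal F_{j-1}$. Let $C_j$ be an $\mathcal F_j$-measurable symbol, possibly silence, and let $\hat W_j$ be measurable with respect to $\mathcal F_0$ and $C_1,\dots,C_j$. Let $\kappa$ be a bounded stopping time and $N$ the number of non-silent symbols up to $\kappa$. Then, for every $\lambda>0$,*
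$$\mathsf E\sum_{j=1}^{\kappa}\Big[\lambda-\tfrac12-(W_j-\hat W_j)^2\Big]\le\tfrac32\lambda^2(\mathsf E[N]+1).$$

*Proof.* See Appendix D.

**Theorem 1.** *Under (A1) and (A2), for all $K\ge2$, $I\ge1$ and $\varepsilon>0$,*
$$M_d\ge\frac{m\,(I-3\sqrt{ID}-m)_+^2}{(6D+3m)\,I}-2m. \tag{9}$$
*In the regime (2),*
$$M_d\sim\frac{K-1}{6\varepsilon}.$$

*Proof.* See Appendix E.

**Theorem 2.** *Under (A1) and (A2), in the regime (2),*
$$M_s\sim\sqrt{\frac{K-1}{12\varepsilon}}.$$

*Proof.* See Appendix F.

The two rates have different causes. Without a final report, information that the FC has not yet heard about is lost, so the loss is linear in the spacing between messages. With a final report, the only loss comes from the fluctuation of $U_T$ and is quadratic in the spacing. The factor $K-1$ appears because the sensor that triggers the stop is up to date.

### B. Number of Bits

**Theorem 3.** *Under (A1) and (A2), in the regime (2),*
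$$R_s\sim\max\Big\{\sqrt{\frac{K-1}{12\varepsilon}},\ \frac12\log_2I\Big\},$$
$$(1-o(1))\max\Big\{\frac{K-1}{6\varepsilon},\frac12\log_2I\Big\}\le R_d\le(1+o(1))\Big(\frac{K-1}{6\varepsilon}+\frac12\log_2I\Big).$$

The two bounds on $R_d$ agree when $\varepsilon\log I$ tends to $0$ or $\infty$.

**Corollary 1.** *Assume (A1) and (A2), fix $K\ge2$, and let $I\to\infty$.*

1. *An untimed doubly sequential scheme with $(\frac12+o(1))\log_2I$ expected bits satisfies $\sqrt{U_T}(\tilde x-x)\overset d\to\mathcal N(0,1)$ for every realization and every fixed $|x|<1$.*
2. *With a worst-case expected budget of $\sqrt I$ messages, the least excess information $\Delta$ of a valid doubly sequential scheme is asymptotic to $(K-1)\sqrt I/6$. A singly sequential scheme attains any $\Delta\to\infty$ with $o(\sqrt I)$ bits.*

*Proof.* See Appendix G for both results.

Table I compares these limits with the energy rates that [1] approaches for first-order asymptotic optimality.

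**Table I.** Earlier sufficient rates and the minimax limits.

| Architecture | Bits in [1], level-triggered | Bits in [1], uniform | Least messages | Least untimed bits if $\varepsilon\log I\to\infty$ |
|---|---|---|---|---|
| Singly sequential | order $\sqrt I$ | order $\log I$ | $\sqrt{(K-1)/(12\varepsilon)}$ | $\frac12\log_2I$ |
| Doubly sequential | order $\sqrt I$ | order $\sqrt I\log I$ | $(K-1)/(6\varepsilon)$ | $\frac12\log_2I$ |

## VI. Conclusion

For a bounded parameter and bounded gains, we have found the asymptotic minimax number of messages for sequential decentralized estimation with a guarantee on every channel realization. Level-triggered sampling of the innovation attains the optimal constant when there is no final report. Our constructions use shared randomness and do not limit the number of bits in one slot. The exact value of $R_d$ when $1/\varepsilon$ is comparable to $\log I$ remains open.

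## Appendix A: Proof of Lemma 1

By (1) and (A2), $T<\infty$ almost surely. Let $\mathcal F_T$ be generated by the seed and all observations up to $T$. The posterior density $f$ of $x$ is proportional to $g(x)\exp(xV_T-x^2U_T/2)$, and $Z=f'/f$. Both $f$ and $f'$ vanish at $\pm1$, so integration by parts gives
$$\mathsf E[(\tilde x-x)Z\mid\mathcal F_T]=1,\qquad \mathsf E[Z^2\mid\mathcal F_T]=U_T+Y=:Q,$$
where $Y=\mathsf E[\frac{\pi^2}2\sec^2(\pi x/2)\mid\mathcal F_T]\ge0$ and $\mathsf E[Y]=\pi^2$. Thus $\mathsf E[Q]\le I+D$. Expanding the square bounds the left side of (3) by $I-2I+I+D=D$.

By Cauchy–Schwarz, $\mathsf E[(\tilde x-x)^2\mid\mathcal F_T]\ge1/Q$. Hence $\mathsf E[1/Q]\le1/I$ and
$$\mathsf E[(Q-I)^2/Q]=\mathsf E[Q]-2I+I^2\,\mathsf E[1/Q]\le D.$$
Since $(Q-I)^2/Q$ increases for $Q>I$, it is at least $\min(|Q-I|,b)^2/(I+b)$ for all $Q>0$. Also $\mathsf E[\min(Y,b)^2]\le b\pi^2$. The triangle inequality gives (4). ∎

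## Appendix B: Proof of Lemma 2

Fix $t$ and let $r_k=U_t^k-F_k(U_t^k)\in[0,\delta)$. The variables $r_1,\dots,r_m$ are independent and uniform. The number $\sum_kF_k(U_t^k)-c$ is a multiple of $\delta$, so adding $r_K$ does not change whether it is nonnegative. By monotonicity in $t$,
$$\{T\le t\}=\Big\{U_t-\sum_{k\le m}r_k\ge c\Big\},$$
and this event has probability $\mathsf P(\tau\le U_t)$.

Therefore $U_T$ has the law of a variable in $[\tau,\tau+K]$. Since $\mathsf E[\tau]=(1+\varepsilon)I-K$, the first two consequences follow.

For (6), let $\tau'=\tau-K\alpha$. It has mean $\bar\tau=(1+\varepsilon+o(\varepsilon))I$ and variance $m\delta^2/12$, and $\tau'/I\to1$ uniformly. Take expectations in
$$\frac1{\tau'}=\frac1{\bar\tau}-\frac{\tau'-\bar\tau}{\bar\tau^2}+\frac{(\tau'-\bar\tau)^2}{\bar\tau^2\tau'}.\qquad∎$$

## Appendix C: Proof of Lemma 3

Condition on $\xi$. By Gaussian tail bounds, except with probability $O(I)e^{-(\ln I)^2/2}=o(I^{-2})$, every packet point satisfies
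$$|\hat x^k(a)-x|\le\frac{\ln I}{\sqrt\alpha},\qquad |B^k(a)|\le\sqrt{2I}\,\ln I .$$
We have $1/(q\sqrt\alpha)=\varepsilon^{-21/8}$ and $\sqrt I/(Iq)=\varepsilon^{-2}$. For small $\varepsilon$, it follows that $|n_k(a)-x/q|<\mu/4$ and $|b_k(a)|<\mu/2$. The packets then determine each $b_k(a)$ and all differences between the integers $n_k(a)$. Moreover $|n_k(a)|\le H:=1/q+\mu$.

Let $\rho=\lceil\sqrt{\ln I}\rceil$ and $w=\lceil\rho^{-1}\log_2(2H+1)\rceil+1$. Since $w$ is at least a constant times $\sqrt{\ln I}$, the prime number theorem provides $K\rho$ distinct primes in $(2^{w-1},2^w)$ for large $I$. Assign $\rho$ of them to each sensor. Its address lists the residues of $n_k(\alpha)$ modulo these primes, using $w$ bits each, followed by zeros.

Put $\Lambda=(\rho+K)w$, which has the stated size. Prefixes of total length at least $\Lambda$ contain at least $\rho$ complete residues. The known differences convert them into residues of one common integer in $[-H,H]$. The product of the moduli exceeds $2H+1$, so the Chinese remainder theorem determines this integer, and hence all the others. ∎

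## Appendix D: Proof of Lemma 4

Let $P$ denote convolution with the $\mathcal N(0,1)$ density, and set
$$r(y)=\lambda-\tfrac12-y^2,\qquad \varphi(y)=\tfrac16(3\lambda-y^2)_+^2 .$$
The derivative of $\varphi$ is Lipschitz, and $\frac12\varphi''(y)\le y^2-\lambda$ almost everywhere. Itô's formula gives $P\varphi(y)-\varphi(y)\le y^2-\lambda+\frac12$, that is,
$$r+P\varphi\le\varphi. \tag{10}$$

Let $J$ bound $\kappa$, and fix numbers $c_1,\dots,c_J$. Define $G_{J+1}=0$ and
$$G_j(y)=\big[r(y-c_j)+PG_{j+1}(y)\big]_+ .$$
These functions are continuous and compactly supported. By backward induction, $G_j(W_j)$ bounds the conditional expectation, given $\mathcal F_j$, of $\sum_{j\le i<\sigma}r(W_i-c_i)$ for every stopping time $\sigma\in[j,J+1]$.

For a set $E$ of finite measure, let $E^*$ be the centered interval of the same measure. We claim that
$$\int_EG_j\le\int_{E^*}\varphi\quad\text{for all }E. \tag{11}$$
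Assume this for $j+1$, and let $F=E\cap\{G_j>0\}$. Riesz's inequality [18, Thm. 3.7] states that $\iint f_1(y)f_2(y-z)f_3(z)\,dy\,dz$ does not decrease when nonnegative $f_i$ vanishing at infinity are replaced by their symmetric decreasing rearrangements $f_i^*$. Thus
$$\int_FPG_{j+1}\le\int G_{j+1}^*\,P\mathbf 1_{F^*}\le\int\varphi\,P\mathbf 1_{F^*}=\int_{F^*}P\varphi .$$
The middle step uses the induction hypothesis and the fact that $P\mathbf 1_{F^*}$ is a mixture of indicators of centered intervals. Also $\int_Fr(y-c_j)\,dy\le\int_{F^*}r$. Adding these bounds and using (10) and $F^*\subseteq E^*$ proves (11). Shrinking $E$ to a point gives $G_j\le\varphi(0)=\frac32\lambda^2$.

Now split $1,\dots,\kappa$ into $N+1$ runs: an initial, possibly empty, silent run and one run starting at each message. Condition on $\mathcal F_0$ for the initial run, and on $\mathcal F_j$ for a run starting with a message at $j$. Within the run, the estimates follow a fixed sequence $c_i$, namely their values under continued silence. The run ends just before the earlier of the next message and $\kappa+1$, which is a stopping time. Each run thus contributes at most $\frac32\lambda^2$ in conditional expectation. Summing over runs proves the lemma. ∎

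## Appendix E: Proof of Theorem 1

### Converse

Take a valid doubly sequential scheme of finite cost $M$, and draw $x$ from $g$. Because there is no feedback before $T$, each sensor's output is defined in all slots, as if the FC never stopped.

Fix $\theta>D/m$ and an integer $L$ so large that
$$m\sqrt{3I^2(I+\Delta)/L}<m\theta-D. \tag{12}$$
Let $J=\lfloor I\rfloor$ and $L_k=(J+1)^{m-k}L$ for $k\le m$.

*Step 1: the realization.* Sensors are activated in order, starting with sensor 1. The active sensor $k$ gets a unit sample, meaning $u_t^k=1$, in the first slot of each of a sequence of consecutive frames of length $L_k$. All unspecified gains are zero.

Suppose its $j$-th sample is in slot $t$. Let $W_j=S_t^k$, let $C_j$ be its entire output during frame $j$, and define
$$\hat W_j=\mathsf E[W_j\mid x,\omega,C_1,\dots,C_j],\qquad \ell=\mathsf E\big[\mathbf 1_{\{T\ge t\}}(W_j-\hat W_j)^2\big].$$
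We call $\ell$ the loss of this sample. It is a number that later choices of gains do not affect.

If $\ell>\theta$, we *freeze* sensor $k$. It gets no more samples, we set $t_k=t$, and the first frame of the next sensor starts in slot $t+1$. The procedure ends when sensor $m$ is frozen or $J$ samples have been placed in total. From the following slot on, sensor $K$ gets a unit sample in every slot. This defines a deterministic on–off realization.

*Step 2: sensor $m$ is not frozen.* Suppose it is. For $k<m$,
$$t_{k+1}+L_{k+1}\le t_k+1+JL_{k+1}\le t_k+L_k .$$
Hence the last frame of every sensor $k\le m$ extends at least to $t'=t_m+L-1$.

Let $\mathcal G$ be generated by $x$, $\omega$, the noise of sensor $K$, and the output of each sensor $k\le m$ through its last frame. The noises of different sensors remain independent given $\mathcal G$, because, given $(x,\omega)$, we condition on a separate function of each. The events $\{T=t\}$, $t\le t'$, belong to $\mathcal G$, and $\tilde x$ is $\mathcal G$-measurable on them.

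Put $\nu_k=\operatorname{Var}(S_{t_k}^k\mid\mathcal G)$. Then $\mathsf E[\nu_k\mathbf 1_{\{T\ge t_k\}}]>\theta$ and $\mathsf E[\nu_k^2]\le\mathsf E[(S_{t_k}^k)^4]\le3I^2$. If $T>t'$ then $U_T\ge L$, so $\mathsf P(T>t')\le(I+\Delta)/L$. By (3) and Cauchy–Schwarz,
$$D\ge\mathsf E\big[\mathbf 1_{\{T\le t'\}}\operatorname{Var}(S_T\mid\mathcal G)\big]\ge\sum_{k\le m}\mathsf E\big[\nu_k\mathbf 1_{\{t_k\le T\le t'\}}\big]\ge m\theta-m\sqrt{3I^2(I+\Delta)/L}.$$
This contradicts (12).

*Step 3: counting messages.* Thus $J$ samples are placed, and at most $m-1$ of them cause a freeze. Call the others *ordinary*. Each has loss at most $\theta$. Let $n$ be the expected number of ordinary samples received by time $T$. By (4) with $b=I$,
$$I\ge n\ge\mathsf E[\min(U_T,I)]-m\ge I-3\sqrt{ID}-m. \tag{13}$$
We may assume that the right side is positive.

Apply Lemma 4 to each sensor $k\le m$. Let $\mathcal F_0$ be generated by $x$, $\omega$ and the other sensors' noise, and let $\mathcal F_j$ add the first $j$ samples of sensor $k$. Take $\kappa$ to be the number of its ordinary samples received by time $T$, so that $\{\kappa\ge j\}\in\mathcal F_{j-1}$. Frames $1,\dots,\kappa-1$ end before $T$. Hence $N$ exceeds the sensor's counted messages by at most one.

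Summing over $k$ gives
$$\lambda n-(\theta+\tfrac12)I\le\tfrac32\lambda^2(M+2m).$$
With $\lambda=(2\theta+1)I/n$, this becomes $M+2m\ge n^2/((6\theta+3)I)$. Use (13) and let $\theta\downarrow D/m$ to obtain (9). Under (2), the right side of (9) is asymptotic to $m/(6\varepsilon)$.

### Achievability

Consider the estimator of Section IV-D. The process $e^k$ regenerates at each reset. Its invariant density is the normalized Green function $(d-|z|)_+/d^2$ of Brownian motion started at zero and killed at $\pm d$. It is therefore stationary, with mean zero and variance $d^2/6$.

If $N^k(a)$ counts resets, then $e^k(a)^2-a+d^2N^k(a)$ is a martingale, so $\mathsf E[N^k(a)]=a/d^2$. Since $T$ depends only on $u$ and $\xi$, the expected number of signs is
$$\frac{\mathsf E[U_T]}{d^2}\le\frac{(1+\varepsilon)m}{6(1-\gamma)\varepsilon}. \tag{14}$$
The first links carry only $O(\varepsilon^{-5/8})$ messages.

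To check accuracy, condition on $\xi$. Then $s_k=U_T^k$, $U=U_T$, $a_k$ and $k^*$ are fixed, and by construction
$$s_k-a_k\le\delta,\qquad \sqrt{s_k}-\sqrt{a_k}\le\sqrt\alpha,\qquad s_{k^*}-a_{k^*}\le\max(1,\alpha).$$
Also $|U-I|=O(\delta)$. Hence $A\sim I$, at least $\Lambda$ address bits arrive, and Lemma 3 applies.

The centralized MLE $\hat x=\sum_kX^k(s_k)/U$ is $\mathcal N(x,1/U)$. It is uncorrelated with, and hence independent of, the Gaussian residuals $X^k(r)-r\hat x$, $r\le s_k$. The difference $x^\circ-\hat x$ is a function of these residuals and the $\zeta_k$. Therefore
$$\|x^\circ-x\|^2=\frac1U+\|x^\circ-\hat x\|^2. \tag{15}$$

Write $\beta_k=B^k(s_k)-B^k(a_k)$ and $\eta_k=\int_{a_k}^{s_k}(\hat x^k(r)-\bar x)\,dr$. The definitions give $U(\hat x-\bar x)=\sum_k(\beta_k+\eta_k)$. With (8),
$$I(x^\circ-\hat x)=-\sum_{k\ne k^*}e^k(s_k)-\beta_{k^*}+\Big(1-\frac IU\Big)\sum_k\beta_k-\frac IU\sum_k\eta_k .$$
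The first sum has squared norm $md^2/6=(1-\gamma)\Delta$. The other terms have norm $o(\sqrt\Delta)$, because
$$\|\beta_{k^*}\|^2\le\max(1,\alpha),\qquad \Big|1-\frac IU\Big|\,\|\beta_k\|=O(\delta^{3/2}/I)=O(\sqrt\alpha),$$
$$\|\eta_k\|\le\int_{a_k}^{s_k}(r^{-1/2}+A^{-1/2})\,dr\le2\sqrt\alpha+\delta/\sqrt A=O(\sqrt\alpha).$$
Thus, uniformly in $\xi$,
$$\|x^\circ-\hat x\|^2\le(1-\gamma+o(1))\,\varepsilon/I. \tag{16}$$

Average (15) over $\xi$, and use (6), (7) and $\delta^2/I^2=o(\varepsilon)$. This gives
$$\mathsf E[(\tilde x-x)^2]\le(1-\gamma\varepsilon+o(\varepsilon))/I .$$
Together with Lemma 2, this shows that the scheme is eventually valid. Letting $\gamma\downarrow0$ in (14) completes the proof. ∎

## Appendix F: Proof of Theorem 2

### Converse

Take a valid singly sequential scheme of finite cost $M$, and draw $x$ from $g$. Fix $\gamma\in(0,1/2)$, and set $b=\gamma I$ and $J=\lfloor(I-b)/m\rfloor$. By (4), on every realization,
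$$\mathsf P(U_T\le I-b)\le p:=\frac{9D}{\gamma^2I}\to0. \tag{17}$$
We couple all realizations by using the same $x$, $\omega$ and noise.

*Step 1: long pauses.* For each $k\le m$, we choose slots $1=t_{k,1}<\dots<t_{k,J+1}$ recursively. Let $\Gamma_k(j)$ be the infinite output of sensor $k$ when it gets unit samples at $t_{k,1},\dots,t_{k,j}$, has zero gain otherwise, and is never stopped.

This output contains infinitely many messages with probability at most $p$. To see this, give the other sensors zero gain through a large slot $L$, and then give sensor $K$ a unit sample in every slot. By (17), $\mathsf P(T\le L)\le p$. So $\Gamma_k(j)$ has more than $a$ messages through slot $L$ with probability at most $p+M/a$. Let $L\to\infty$ and then $a\to\infty$.

We can therefore choose $t_{k,j+1}$ so that, with probability at least $1-2p$, $\Gamma_k(j)$ is silent from that slot on. When this happens, call $j$ *settled* for sensor $k$.

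Let $t^*=\max_kt_{k,J+1}$. For $\mathbf j\in\{1,\dots,J\}^m$, consider the realization in which each sensor $k\le m$ gets its first $j_k$ samples, and sensor $K$ gets a unit sample in every slot from $t^*$ on.

Let $N_k$ count the messages of $\Gamma_k(J)$ before $t^*$, and let $J_k$ count the settled indices of sensor $k$. Let $\mathcal A$ be the event that $T\ge t^*$ under $\mathbf j=(J,\dots,J)$ and that $J_k\ge(1-\gamma)J$ for all $k$. By (17), Markov's inequality and the cost bound,
$$\mathsf P(\mathcal A)\ge1-p-\frac{2mp}\gamma\to1,\qquad \mathsf E\Big[\mathbf 1_{\mathcal A}\sum_kN_k\Big]\le M. \tag{18}$$

*Step 2: indistinguishable realizations.* Fix $x$, $\omega$ and the noise. For settled $j$, $\Gamma_k(j)$ agrees with $\Gamma_k(J)$ before $t_{k,j+1}$ and is silent afterwards. It is thus determined by its number of messages, which is nondecreasing in $j$ and lies in $\{0,\dots,N_k\}$.

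Put $w=\lfloor b/(2m)\rfloor$ and $C=\lceil J/w\rceil=O(1)$. Group the settled indices by the pair $(\Gamma_k(j),\lceil j/w\rceil)$. By monotonicity there are at most $N_k+C$ such classes. Make each unsettled index a class of its own.

Let $\mathbf j$ be uniform. On a product of classes, the FC receives the same input until it stops, so $T$ is constant there. We claim that, conditionally on such a product,
$$\mathsf E_{\mathbf j}\big[\min(|U_T-I|,b)^2\big]\ge\sum_k\operatorname{Var}(j_k). \tag{19}$$
The right side equals $\operatorname{Var}(\sum_kj_k)$, and it is at most $b^2/16$ because the sum varies by at most $b/2$. If $T<t^*$, then $U_T\le I-b$ and the left side is $b^2$. Otherwise $U_T=\sum_kj_k+\text{const}$. If truncation never occurs, the left side is a second moment and dominates the variance. If it does occur, then $|U_T-I|\ge b/2$ on the whole product. This proves (19).

A uniform variable on $l$ distinct integers has variance at least $(l^2-1)/12$. By convexity, the average within-class variance of $j_k$ is at least
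$$\frac{J_k^3}{12J(N_k+C)^2}-\frac1{12}.$$

*Step 3: averaging.* Let $\bar N=\sum_k(N_k+C)$. Convexity gives $\sum_k(N_k+C)^{-2}\ge m^3/\bar N^2$. Hölder's inequality and (18) give
$$\mathsf E[\mathbf 1_{\mathcal A}\bar N^{-2}]\ge\frac{\mathsf P(\mathcal A)^3}{(M+mC)^2}.$$
Average (19) over the classes, $x$, $\omega$ and the noise, and apply the first bound in (4) to each $\mathbf j$. We obtain
$$(1+\gamma+o(1))\,\varepsilon I^2\ge\frac{(1-\gamma)^3m^3J^2\,\mathsf P(\mathcal A)^3}{12(M+mC)^2}-\frac m{12}.$$
Since $mJ\sim(1-\gamma)I$,
$$(M+mC)^2\ge(1-o(1))\,\frac{(1-\gamma)^5}{1+\gamma}\cdot\frac m{12\varepsilon}.$$
Letting $\gamma\downarrow0$ proves the converse.

### Achievability

In the estimator of Section IV-C, at least $(c-K\alpha)/\delta-K$ ticks carry address bits. This eventually exceeds $\Lambda$, so Lemma 3 applies.

Given $\xi$, we have $\bar x\sim\mathcal N(x,1/A)$ with $A\ge U_T-K\alpha$. Since $\delta\le\delta_0$, (6) and (7) give
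$$\mathsf E[(\tilde x-x)^2]\le(1-\gamma\varepsilon+o(\varepsilon))/I .$$
With Lemma 2, the scheme is eventually valid.

When only messages are counted, take $\delta=\delta_0$ and put the first $\Lambda$ address bits in each final report that contains packets. The same argument proves validity, and the number of messages is at most
$$\frac{U_T}{\delta_0}+2K=(1+o(1))\sqrt{\frac m{12(1-\gamma)\varepsilon}}.$$
Let $\gamma\downarrow0$. ∎

## Appendix G: Proofs of Theorem 3 and Corollary 1

Every message contains a bit, so $R_d\ge M_d$ and $R_s\ge M_s$.

Take a valid untimed scheme with at most $R$ expected bits, and let $x$ be uniform on $[-1,1]$. Its estimate depends on $\omega$ and at most $5K$ strings: the stored strings, the arrivals in slot $T$, and the final reports. Each length has mean at most $R$, and hence entropy at most $\log_2(e(R+1))$. Given the lengths, the contents have entropy at most $R$.

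On the other hand, (1) bounds the differential entropy of $x$ given $\tilde x$ by $\frac12\log_2(2\pi e/I)$. Comparing the resulting bounds on the mutual information between $x$ and the strings, given $\omega$, yields
$$R+5K\log_2(e(R+1))\ge1+\tfrac12\log_2\frac I{2\pi e}.$$
Thus $R\ge\frac12\log_2I-O(\log\log I)$, which completes both lower bounds.

The estimator of Section IV-C sends at most
$$(1+o(1))\max\{I/\delta_0,(1+\gamma)\Lambda\}+O(\log(1/\varepsilon)+\log\log I)$$
bits. The estimator of Section IV-D sends the signs counted in (14), at most $(1+\gamma+o(1))\Lambda$ address bits, and
$$O\big(\varepsilon^{-5/8}(\log(1/\varepsilon)+\log\log I)\big)=o(1/\varepsilon+\log I)$$
other bits. The last step uses $\varepsilon^{-5/8}\log\log I\le\varepsilon^{-3/4}+(\log\log I)^6$. Both estimators are untimed, and letting $\gamma\downarrow0$ proves Theorem 3.

For part 1 of Corollary 1, use Section IV-D with $\varepsilon=(\ln I)^{-1/2}$. The variable $\sqrt{U_T}(\hat x-x)$ is exactly standard normal, and $\sqrt I\,\|x^\circ-\hat x\|\to0$ by (16). Rounding contributes $o(I^{-1/2})$. For fixed $|x|<1$, decoding failure and clipping have vanishing probability. Letting $\gamma$ tend to zero sufficiently slowly gives the stated bit count.

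Part 2 follows from Theorems 1 and 3 with $\varepsilon=\Delta/I$, since a scheme valid for one $\varepsilon$ is valid for every larger one. ∎
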